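# Computing the Dual Limit of Primal-Dual Splitting for Infimal Convolution Denoising to High Precision Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for primal-dual splitting assert that the iterates tend to some solution, without identifying it. We study this limit for the simplified primal-dual forward-backward algorithm of Huang, Li, Peng, Tang and He, applied to the anisotropic $\ell_2$-IC and $\ell_2$-MIC denoising models. Fix any positive rational regularization parameters, and any constant rational iteration parameters that satisfy the convergence conditions uniformly in the image size. Start from zero. We prove that computing a given entry of the limiting dual variable to a given number of bits is PSPACE-complete, although the noisy image is the only problem data and some primal-dual solution can be found in polynomial time. The hard images have polynomially many bits per pixel. On these $N$-pixel images, the primal-dual iterates stay at distance at least $N^{-3}$ from the solution set for $2^{N^{\Omega(1)}}$ iterations. The same results hold for the Condat–Vũ, Chambolle–Pock and proximal point algorithms on these models.

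**Keywords.** Computational complexity; Infimal convolution; Monotone inclusion; Primal-dual algorithm; PSPACE-completeness.

## 1. Introduction

Primal-dual splitting algorithms [2–4] are standard tools for nonsmooth problems in imaging. Becker and Combettes [5] and Boţ and Hendrich [6] extended them to parallel sums of linearly composed operators, which model infimal convolution regularizers [7, 8]. Huang et al. [1] gave a simpler algorithm for this class and proved that it converges to a primal-dual solution. Such solutions are usually not unique, and the convergence theorem does not say which one is selected.

In this paper, we examine this question for the two test problems of [1]. Images are defined on $\{1,\dots,l\}^2$, and $N=l^2$. Let $\partial_1,\partial_2$ be the forward differences along rows and columns, with last entry zero. Put
$$\Delta_i=-\partial_i^*\partial_i,\quad \mathcal D_1=(\partial_1,\partial_2),\quad L_1=\operatorname{diag}(-\partial_1^*,-\partial_2^*),\quad \mathcal D_2=L_1\mathcal D_1=(\Delta_1,\Delta_2).$$
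With $C=[0,255]^N$, the models are
$$\min_{x\in C,\ y}\ \tfrac12\|x-b\|^2+\alpha_1\|K(Lx-y)\|_1+\alpha_2\|My\|_1, \tag{1.1}$$
where $(L,K,M)=(I,\mathcal D_1,\mathcal D_2)$ for $\ell_2$-IC and $(L,K,M)=(\mathcal D_1,I,L_1)$ for $\ell_2$-MIC. In both cases $KL=\mathcal D_1$ and $M=L_1K$. Let $P_\alpha$ denote entrywise clipping to $[-\alpha,\alpha]$. The algorithm of [1] updates $\boldsymbol x_n=(x_n,p_n,q_n,y_n)$ by
$$\left\lfloor\begin{aligned}
\tilde x_n&=P_C\big(x_n-\tau(x_n-b+\mathcal D_1^*p_n)\big)\\
\tilde p_n&=P_{\alpha_1}\big(p_n+\theta_1\mathcal D_1(2\tilde x_n-x_n)-\theta_1Ky_n\big)\\
\tilde q_n&=P_{\alpha_2}(q_n+\theta_2My_n)\\
\tilde y_n&=y_n+\gamma K^*(2\tilde p_n-p_n)-\gamma M^*(2\tilde q_n-q_n)\\
\boldsymbol x_{n+1}&=\boldsymbol x_n+\lambda(\tilde{\boldsymbol x}_n-\boldsymbol x_n).
\end{aligned}\right. \tag{1.2}$$
We start it at $\boldsymbol x_0=0$ or at $\boldsymbol x_0=(b,0,0,0)$, and write $(\bar x,\bar p,\bar q,\bar y)$ for its limit.

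**Problem 1.1.** Fix the model, the starting rule, and positive rational $\alpha_1,\alpha_2,\tau,\theta_1,\theta_2,\gamma,\lambda$. Given a rational image $b\in C$, an index $s$, and rationals $a<a'$ with the promise that $\bar q_s\notin(a,a')$, decide whether $\bar q_s\ge a'$.

The following work is closest to this problem.

- For normal cones of linear subspaces, the limits of several splitting algorithms are given by explicit projections [9, 10]. For nonlinear problems, recent studies describe active set identification [11] and regions of slow progress [12].
- Predicting the behavior of the simplex method is NP-hard or PSPACE-complete for suitable pivot rules [13–15]. In particular, Fearnley and Savani [15] proved PSPACE-completeness of finding the solution selected by Dantzig's rule. Chatziafratis et al. [16] showed that online gradient descent on a cyclic sequence of losses can simulate polynomial space computation. Here we iterate one nonexpansive operator, which can never amplify a stored bit.
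- General linear programs and linear systems have been encoded in structured problems, such as local marginal polytopes [17] and total variation matrices [18]. In (1.1), the grid, the stencils and the weights are fixed.

Our purpose is to prove that Problem 1.1 is PSPACE-complete for all $\alpha_1,\alpha_2$ and all iteration parameters satisfying (2.2) below (Theorem 4.1). On the other hand, (1.1) is a convex quadratic program, so an exact primal-dual solution can be computed in polynomial time [19]. Hence, unless P = PSPACE, the selected solution has no characterization that can be evaluated in polynomial time. The result concerns the dual variable at exponentially small tolerance. The denoised image itself is unique, and we make no claim for a fixed tolerance or for 8-bit data.

In the proof, the dual variable drifts slowly through a polytope encoded in $b$. One coordinate acts as a clock. It drives geometrically scaled coordinates along an exponentially long path, in the spirit of [20, 21]. These in turn move a cascade of play operators, the elementary memory devices of hysteresis theory [22], which evaluates a quantified Boolean formula.

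Section 2 collects basic estimates. Section 3 encodes linear inequalities in an image. Section 4 proves the main theorem and extends it to other algorithms. Section 5 concludes.

## 2. Preliminaries

Constants in $O(\cdot)$ depend only on the fixed parameters. We write $O^*(\varepsilon)$ for a quantity of norm at most $N^c\varepsilon$, where $c$ is such a constant. The nonzero singular values of $\mathcal D_1$ and $\mathcal D_2$ are at least $1/N$.

Let $\boldsymbol B$ be the box of *states* $\boldsymbol x=(x,p,q,y)$ with $x\in C$, $\|p\|_\infty\le\alpha_1$ and $\|q\|_\infty\le\alpha_2$. Put $\boldsymbol b=(b,0,0,0)$, $\boldsymbol P\boldsymbol x=(x,0,0,0)$ and
$$\begin{aligned}
\boldsymbol S\boldsymbol x&=(\mathcal D_1^*p,\ -\mathcal D_1x+Ky,\ -My,\ -K^*p+M^*q),\qquad \boldsymbol A=\boldsymbol S+\boldsymbol P,\\
\boldsymbol V\boldsymbol x&=(x/\tau-\mathcal D_1^*p,\ p/\theta_1-\mathcal D_1x-Ky,\ q/\theta_2+My,\ y/\gamma-K^*p+M^*q).
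\end{aligned}$$
The operator $\boldsymbol S$ is skew. The *solutions* are the zeros of $\partial\iota_{\boldsymbol B}+\boldsymbol A-\boldsymbol b$, where $\partial\iota_{\boldsymbol B}$ is the normal cone operator. As in [1], one step of (1.2) is $T\boldsymbol x=\boldsymbol x+\lambda(\tilde{\boldsymbol x}-\boldsymbol x)$, where
$$\boldsymbol V(\boldsymbol x-\tilde{\boldsymbol x})=\boldsymbol\nu+\boldsymbol S\tilde{\boldsymbol x}+\boldsymbol P\boldsymbol x-\boldsymbol b,\qquad \boldsymbol\nu=(\nu_x,\nu_p,\nu_q,0)\in\partial\iota_{\boldsymbol B}(\tilde{\boldsymbol x}). \tag{2.1}$$

We assume that there are $c_0>0$ and $\beta>1/2$, independent of $N$, such that
$$\|\boldsymbol x\|_{\boldsymbol V}^2:=\langle\boldsymbol x,\boldsymbol V\boldsymbol x\rangle\ge\max\{c_0\|\boldsymbol x\|^2,\ \beta\|x\|^2\},\qquad 0<\lambda<2-\tfrac1{2\beta}. \tag{2.2}$$
These are the properties used in the convergence proof of [1]. Since $\|\mathcal D_1\|^2\le8$, $\|\mathcal D_2\|^2\le32$ and $\|L_1\|^2\le4$, the step sizes used for the comparison in [1] are admissible, with $\beta=6$ for IC and $\beta=1.6$ for MIC.

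Write $\operatorname{res}(\boldsymbol x)=\|\boldsymbol x-\tilde{\boldsymbol x}\|_{\boldsymbol V}$.

**Lemma 2.1.** *The following statements hold.*

(i) *There is a constant $c>0$ such that, for all states $\boldsymbol x,\boldsymbol x'$,*
$$\|T\boldsymbol x-T\boldsymbol x'\|_{\boldsymbol V}^2\le\|\boldsymbol x-\boldsymbol x'\|_{\boldsymbol V}^2-c\|(\boldsymbol x-\tilde{\boldsymbol x})-(\boldsymbol x'-\tilde{\boldsymbol x}')\|_{\boldsymbol V}^2-2\lambda\langle\boldsymbol\nu-\boldsymbol\nu',\tilde{\boldsymbol x}-\tilde{\boldsymbol x}'\rangle. \tag{2.3}$$

(ii) *Every orbit of $T$ converges to a solution and has nonincreasing residual. The orbit (1.2) satisfies $\|\boldsymbol x_n\|=O^*(1)$ and $\operatorname{res}(\boldsymbol x_n)=O^*(n^{-1/2})$.*

(iii) *The vector $\boldsymbol e=\boldsymbol\nu+\boldsymbol A\tilde{\boldsymbol x}-\boldsymbol b$ has norm $O(\operatorname{res}(\boldsymbol x))$. Conversely, if $\boldsymbol\nu^0\in\partial\iota_{\boldsymbol B}(\boldsymbol x)$, then $\operatorname{res}(\boldsymbol x)=O(\|\boldsymbol\nu^0+\boldsymbol A\boldsymbol x-\boldsymbol b\|)$.*

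*Proof.* (i) Expand the left side, and use (2.1), (2.2) and $\langle u,v\rangle\ge-\frac14\|u-v\|^2$ with $u=x-x'$, $v=\tilde x-\tilde x'$. This gives $c=\lambda(2-\frac1{2\beta}-\lambda)$.

(ii) Solutions exist by quadratic programming duality. Subtracting an element of $\ker K$ from $y$ preserves solutions. Those with $y\perp\ker K$ have norm $O^*(1)$, since comparison with $y=0$ gives $\|K(Lx-y)\|_1\le\|\mathcal D_1x\|_1$. By (i), $T$ is nonexpansive, and the claims follow by summing (2.3) with $\boldsymbol x'$ a solution.

(iii) We have $\boldsymbol e=(\boldsymbol V-\boldsymbol P)(\boldsymbol x-\tilde{\boldsymbol x})$. For the converse, (2.1) and monotonicity give $\operatorname{res}(\boldsymbol x)^2\le\langle\boldsymbol\nu^0+\boldsymbol A\boldsymbol x-\boldsymbol b,\boldsymbol x-\tilde{\boldsymbol x}\rangle$. □

## 3. Encoding Linear Inequalities in an Image

In this section, we encode a system
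$$\langle a_i,z\rangle\le c_i,\qquad z=(z_0,\dots,z_m), \tag{3.1}$$
where the entries of $a_i$ are dyadic numbers in $[-1,1]$ and the $c_i\in[-3,3]$ are rational.

**3.1. Planar circuits.** A *circuit* consists of wires and gates. Each wire carries a linear form in $z$ with coefficients $O(1)$, and each $z_k$ is carried by an input wire. A gate is an inequality $a\le a'+a''$ or $a\ge a'+a''$ between three wires, not necessarily distinct, which their forms satisfy with equality. We draw circuits in a square grid, with gates as points and wires as trees.

Suppose that values assigned to the wires satisfy all gates up to $\varepsilon$, and let $z$ be the values of the input wires. The circuit is *rigid* if each value then differs from the corresponding form at $z$ by at most $\varepsilon$ times a fixed polynomial in the circuit size.

**Lemma 3.1.** *Given linear forms with dyadic coefficients in $[-1,1]$, one can construct in polynomial time a rigid circuit without crossings that carries them. The input and output wires can be led to the boundary in any prescribed order.*

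*Proof.* Two gates impose $a=a'+a''$. Thus we can form sums, differences and halves. Horner's rule gives dyadic multiples of the inputs, and adding these gives the required forms. Errors accumulate at most linearly. Draw this circuit with crossings allowed.

As for Boolean circuits [23], crossings can be removed locally. Cut the two wires into $a,a'$ and $d,d'$, put a new wire $v$ in the center, and put the gates
$$v\le a+d,\qquad v\ge a'+d,\qquad v\le a'+d',\qquad v\ge a+d'$$
in the four quadrants. Their slacks sum to zero. If they hold up to $\varepsilon$, then $a=a'$, $d=d'$ and $v=a+d$ up to $O(\varepsilon)$. Hence rigidity is preserved. □

**3.2. The image.** Take a rigid circuit without crossings that carries the forms in (3.1). A *node* is a pixel $(i,j)$ with even coordinates, and its sign is $\chi(i,j)=-(-1)^{(i+j)/2}$. A *square* is a set of four nodes $\{i,i+2\}\times\{j,j+2\}$. Enlarge the drawing by a constant factor and represent it as follows.

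- A wire is a union of squares, connected through common nodes. Different wires are disjoint, and are more than $8$ pixels apart except near a common gate.
- A gate has a center $o\in8\mathbb Z^2$ and four *terminals* $o\pm(2,0)$, $o\pm(0,2)$, all of sign $+1$. Opposite terminals are joined by *bars* of five pixels. The terminals lie in the square $o+\{0,2\}\times\{2,4\}$ and its three rotations about $o$.
- For $a\le a'+a''$, the north square belongs to $a$, the west and east squares belong to $a',a''$, and the south square is empty. For $a\ge a'+a''$, the east square belongs to $a$, the north and south squares belong to $a',a''$, and the west square is empty.

Since $a'$ and $a''$ may be interchanged, both cyclic orders at a gate can be realized.

Let $\Sigma$ consist of the nodes of all wires and the five inner pixels of all gates. Define an image $\phi[z]$, linear in $z$, as follows. It vanishes off $\Sigma$, equals $\chi$ times the carried form on each wire, and is affine along each bar. The two bars agree at the center because the forms satisfy the gate with equality.

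Let $\delta=\min\{1,\alpha_1/8,\alpha_2\}$, and fix an integer $l_0\ge1+2\alpha_2/\delta$. Place $\Sigma$ more than $l_0+16$ pixels from the boundary. Put
$$J\phi=(\Delta_2\phi,-\Delta_1\phi).$$
A *site* is an index $s$ of $q=(q_1,q_2)$, and its *stencil* is the set of pixels used by $(J\phi)_s$. The *level* of a site is its column number for $q_1$ and its row number for $q_2$. We classify the sites and define $\hat q$ as follows.

- Sites of level $1$ are *pinned* with sign $\sigma_s=-1$, and $\hat q_s=-\alpha_2$.
- Sites of level strictly between $1$ and $l_0$ are *ramp* sites. There $\hat q$ interpolates linearly in the level between $-\alpha_2$ and $\alpha_2$.
- A site of level at least $l_0$ is *pinned* with sign $\sigma_s=1$ if its stencil misses $\Sigma$, is a side of a square of a wire, or lies in a bar. There $\hat q_s=\alpha_2$.
- For each inequality $i$, choose a positive nonterminal node of a wire carrying $\langle a_i,z\rangle$, using distinct nodes. Its $q_2$-site $s_i$ is *marked*, and $\hat q_{s_i}=\alpha_2-N^{-2}c_i$.
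- All other sites are *loose*, and $\hat q_s=\alpha_2-\delta$.

With $\hat x$ the constant image $128$, set
$$\hat{\boldsymbol x}=(\hat x,L_1^*\hat q,\hat q,0),\qquad b=\hat x+\mathcal D_2^*\hat q. \tag{3.2}$$
For large $N$, we have $\|L_1^*\hat q\|_\infty\le2\delta$ and $b\in C$. Moreover, $\boldsymbol A\hat{\boldsymbol x}=\boldsymbol b$. Except at pinned and marked sites, the entries of $\hat{\boldsymbol x}$ lie inside their bounds with a constant margin.

Define $Wz=\frac12N^{-2}J\phi[z]$. It vanishes at pinned and ramp sites, and
$$(Wz)_{s_i}=N^{-2}\langle a_i,z\rangle,\qquad \|Wz\|_\infty=O(\|z\|_\infty/N). \tag{3.3}$$
For each $k$, choose a loose $q_2$-site at a positive nonterminal node of the input wire of $z_k$. Let $Z_k$ be $N^2$ times the evaluation at this site, so that $ZW=I$. Finally, with $\psi$ ranging over images supported in the corner $\{2,\dots,l_0-1\}^2$, put
$$\begin{aligned}
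\text{IC:}\quad&\boldsymbol Wz=(0,0,Wz,0),&&\mathcal N=\{(0,p,J\psi,y):\mathcal D_1^*p=0,\ y\text{ constant}\},\\
\text{MIC:}\quad&\boldsymbol Wz=(0,L_1^*Wz,Wz,0),&&\mathcal N=\{(0,L_1^*J\psi,J\psi,0)\}.
\end{aligned}$$
Since $\mathcal D_2^*J=0$, both $\boldsymbol S$ and $\boldsymbol P$ vanish on $\operatorname{ran}\boldsymbol W$ and on $\mathcal N$. These two subspaces have disjoint supports, and $J\psi$ is supported on ramp sites. On $\operatorname{ran}\boldsymbol W$, the operator $\boldsymbol V$ just divides $p$ by $\theta_1$ and $q$ by $\theta_2$.

**Lemma 3.2.** *Suppose that $\|\boldsymbol A\boldsymbol d\|\le\varepsilon$ and $\sigma_s\boldsymbol d_s\le0$ at all pinned sites. Then*
$$\boldsymbol d=\boldsymbol WZ\boldsymbol d+\boldsymbol h+O^*(\varepsilon)\quad\text{for some }\boldsymbol h\in\mathcal N.$$

*Proof.* All equalities, inequalities and convexity statements in this proof hold up to $O^*(\varepsilon)$.

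Write $\boldsymbol d=(x,p,q,y)$. The second and third components of $\boldsymbol A\boldsymbol d$ give $\mathcal D_2x=0$, and the first shows that $x$ has mean zero. Hence $x=0$, $\mathcal D_1^*p=0$, $Ky=0$, $K^*p=M^*q$ and $\mathcal D_2^*q=0$. In a joint eigenbasis of $\Delta_1,\Delta_2$, the last equation gives $q=J\phi+(\omega_1,\omega_2)$ with constants $\omega_1,\omega_2$.

Call a column *full* if all its $q_1$-sites are pinned, and define full rows using $q_2$. The second differences along a whole line sum to zero. Summing $q_1$ over column $1$ and over a full column of sign $+1$ gives $\omega_1=0$. Likewise $\omega_2=0$. On a full line, the second differences now have one sign and sum to zero, so $\phi$ is constant there. After subtracting a constant, $\phi=0$ on all full lines. At pinned sites of sign $+1$, $\phi$ is convex along rows and concave along columns.

We repeatedly use that a convex or concave sequence with three zeros vanishes between them. The lines $1,l_0,l_0+1$ are full, so $\phi=0$ on the two ramp strips outside the corner. In the rest of the image, lines congruent to $3$ or $5$ modulo $8$ are full, as are the lines near the boundary.

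An odd row meets $\Sigma$ only in columns divisible by $8$. Between two such columns $\phi$ is convex and vanishes at positions $3$ and $5$, so it is nonnegative at positions $1$ and $7$. Columns give the opposite inequality. Thus $\phi=0$ at pixels with two odd coordinates, and then at all pixels off $\Sigma$ with one odd coordinate. At a nonterminal node off $\Sigma$, the two sites centered there give $\phi\le0$ and $\phi\ge0$.

In a square of a wire, the two values on each horizontal side have nonnegative sum, and those on each vertical side have nonpositive sum. All four sums therefore vanish, and $\chi\phi$ is constant on each wire. The same argument applies to the empty square of a gate, and shows that its terminal has value zero.

Along the bars of a gate,
$$\tfrac12(\phi_{\rm north}+\phi_{\rm south})\le\phi(o)\le\tfrac12(\phi_{\rm west}+\phi_{\rm east}).$$
This is the gate inequality. By rigidity, the wires carry their forms at some $z$. Both inequalities are then tight, so $\phi$ is affine on the bars. Hence $\phi=\phi[z]$ outside the corner, and $z=Z\boldsymbol d$. □

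## 4. Complexity of the Limit

In this section, we first translate a quantified formula into a system (3.1). We then show that slowly moving orbits evaluate the formula, and that the orbit (1.2) comes close to one of them.

**4.1. A system that evaluates a formula.** Deciding $\exists\omega_1\forall\omega_2\cdots\forall\omega_r\,\varphi(\omega)$, for a Boolean formula $\varphi$ and even $r$, is PSPACE-complete [24]. By adding dummy variables we may assume that $r$ exceeds any given constant, and $o(1)$ refers to $r\to\infty$. The truth value is $v=v_r(\emptyset)$, where
$$v_0=\varphi,\qquad v_j(\omega)=\max\{1-v_{j-1}(\omega0),\,1-v_{j-1}(\omega1)\}.$$

We use registers $\rho_0,\dots,\rho_r$, with $\rho_{-1}=0$, and the instructions
$$\mathrm{UP}_j:\ \rho_j\leftarrow\max\{\rho_j,1-\rho_{j-1}\},\qquad \mathrm{DOWN}_j:\ \rho_j\leftarrow\min\{\rho_j,-\rho_{j-1}\}.$$
The program first runs $\mathrm{UP}_j,\mathrm{DOWN}_j$ for $j=0,\dots,r$, which initializes the registers to zero. It then runs $E_r(\emptyset)$. Here $E_0(\omega)$ is $\mathrm{UP}_0$ if $\varphi(\omega)=1$ and an empty instruction otherwise, and
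$$E_j(\omega)=\big(E_{j-1}(\omega0),\mathrm{UP}_j,\mathrm{DOWN}_{j-1},E_{j-1}(\omega1),\mathrm{UP}_j,\mathrm{DOWN}_{j-1}\big).$$
By induction, if $\rho_0=\dots=\rho_j=0$, the only net effect of $E_j(\omega)$ is $\rho_j=v_j(\omega)$. Thus initialized registers hold only $0$ or $1$, and finally $\rho_r=v$. Pad the program to length $2^h$, where $h=r+3$. Its $i$-th instruction, $0\le i<2^h$, is computable in polynomial time.

Define even functions $f_0,\dots,f_r$ that vanish unless $1<|t|<2$. In the $i$-th *slot* $|t|=1+2^{-h}(i+\vartheta)$, $0\le\vartheta\le1$, let
$$f_j(t)=a_{ij}\min\{1,(2-8|\vartheta-\tfrac12|)_+\},$$
where $a_{ij}$ is $4$ if instruction $i$ is $\mathrm{UP}_j$, is $-3$ if it is $\mathrm{DOWN}_j$, and is $0$ otherwise.

**Lemma 4.1.** *One can construct in polynomial time affine forms $\ell_1,\dots,\ell_{m'}$ such that each $f_j$ is a linear combination of the units*
$$u_k(t)=\max\{0,\ell_k(t,u_1(t),\dots,u_{k-1}(t))\}.$$
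*All coefficients are integers of absolute value at most $2^m$, where $m=m'+r+1$.*

*Proof.* We iterate the tent map, as in [25]. Put $s_0=\min\{1,(|t|-1)_+\}$ and $s_{k+1}=1-|2s_k-1|$. The pulse shape is $B=\min\{1,(4s_{h+1}-2)_+\}$. If $B>0$, the numbers $\min\{1,2^{h+2}(s_k-\frac12)_+\}$, $k<h$, are exactly the bits of the Gray code of $i$. A Boolean circuit of polynomial size computes from them an indicator $I$ for each instruction type. Implement NAND as $1-(a+a'-1)_+$, so that $I\in[0,1]$ for all $t$. Then $(B+I-1)_+$ is the pulse of that instruction type. Each operation requires $O(1)$ units. □

Set
$$\kappa=4^{-m},\qquad w_k=\kappa^{m+k},\qquad \eta=\kappa^{15m}.$$
Our variables are the *clock* $z_0=t$, the scaled units $z_k=w_ku_k$ for $1\le k\le m'$, and the scaled registers $z_k=w_k\rho_j$ for $k=m'+1+j$. Let $g_k(z)$ be $w_k\ell_k$ for a unit and $w_k(f_j-\rho_{j-1})$ for a register, written as an affine function of $z_0,\dots,z_{k-1}$. Its coefficients at $z_1,\dots,z_{k-1}$ are at most $2^{-m}$ in absolute value. Its clock coefficient and constant term are at most $2^{-m}\kappa^m$ in absolute value. We impose
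$$|z_0|\le3,\qquad \max\{0,g_k(z)\}\le z_k\le\kappa^m\ \ (1\le k\le m'),\qquad |z_k-g_k(z)|\le3w_k\ \ (k>m'), \tag{4.1}$$
and
$$\eta\Big(\sum_{k=1}^{m'}z_k-\kappa z_0\Big)\le-\eta,\qquad \eta\Big(\sum_{k=1}^{m'}z_k+\kappa z_0\Big)\le\sqrt\eta. \tag{4.2}$$
We call the first inequality in (4.2) the *drive* and the second the *idle inequality*.

We lay out the circuit as follows. Lemma 3.1 gives a main part that involves no register and has the outputs $w_kf_j$ on its top side. Above it, we place from left to right, for each register $k=m'+1+j$:

- a module of bounded size computing $\pm(z_k+\kappa z_{k-1}-w_kf_j)$, with the middle term absent for $j=0$;
- the input wire of $z_k$, with at least $r^3$ nodes;
- a chain of halvings that passes $\kappa z_k$ to the next module.

This circuit is rigid and has no crossings. Let $b^+$ be the image (3.2), and let $b^-$ be obtained by interchanging the right sides in (4.2). Since $m\le N=m^{O(1)}$, we have $N^c\kappa\to0$ for every constant $c$. The lemmas below are stated for $b^+$. They hold for $b^-$ with $z_0$ replaced by $-z_0$.

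If (4.1) holds up to $O^*(\eta)$, induction gives $|z_k|\le2\kappa^m$ and $|g_k(z)|\le\kappa^m/2$ for $k\ge1$. Both left sides in (4.2) are then $o(\eta)$, so the drive is violated by $(1+o(1))\eta$. Put
$$\operatorname{gap}(z)=\sum_{k=1}^{m'}\big|z_k-\max\{0,g_k(z)\}\big|.$$
The coefficient bounds imply
$$|z_k-w_ku_k(z_0)|\le2\operatorname{gap}(z)\qquad(1\le k\le m'). \tag{4.3}$$
Every clock value in $[-3,3]$ extends recursively to a point satisfying (4.1) with zero gap.

**Lemma 4.2.** *Let $z$ satisfy (4.1) up to $O^*(\eta)$. Let $\mu_i\ge0$ be multipliers for (4.1)–(4.2). Assume that the drive has multiplier $F/\eta>0$, and that every other inequality with a positive multiplier is tight up to $O^*(\eta)$. Suppose that $\Gamma=\sum_i\mu_ia_i$ satisfies $|\Gamma_k|\le F/4$ for $k\ge1$. Then:*

(i) *for each unit, the multipliers of its two lower bounds sum to at least $F/2$, and $\operatorname{gap}(z)=O^*(\eta)$;*

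(ii) *$\Gamma_0=-(1+o(1))\kappa F+\mu^+-\mu^-$, where $\mu^\pm$ are the multipliers of $\pm z_0\le3$.*

*Proof.* Let $\Lambda_k$ be the total multiplier of the bounds on $z_k$ in (4.1), and let $\Lambda=\sum_{k\ge1}\Lambda_k$. An upper and a lower bound on one variable cannot both be nearly tight, and the idle inequality has multiplier zero. Hence, for $k\ge1$, $\Gamma_k$ differs by at most $2^{-m}\Lambda$ from $F\pm\Lambda_k$ for a unit, and from $\pm\Lambda_k$ for a register. The minus sign corresponds to lower bounds.

Thus $\Lambda_k\le\frac54F+2^{-m}\Lambda$, which gives $\Lambda\le2mF$ and then (i). The contribution of these multipliers to $\Gamma_0$ is at most $2^{-m}\kappa^m\Lambda=o(\kappa F)$, which gives (ii). □

**4.2. Slow states.** Every state considered below lies within distance $1$ of the orbit (1.2), or is a solution with $y\perp\ker K$. We therefore assume throughout that states have norm $O^*(1)$. For a state $\boldsymbol x$, define its *reading* $z$ and the quantities
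$$z=Z(\tilde{\boldsymbol x}-\hat{\boldsymbol x}),\qquad \mu_i=N^{-2}(\nu_q)_{s_i},\qquad \pi(\boldsymbol x)=\boldsymbol W^*\boldsymbol V(\boldsymbol x-\hat{\boldsymbol x}).$$
Let $F$ be $\eta$ times the positive part of the drive multiplier, and let $G=\boldsymbol W^*\boldsymbol V\boldsymbol W$.

**Lemma 4.3.** *There is a constant $c_1$ with the following property. If $\operatorname{res}(\boldsymbol x)\le\varepsilon^2$ and $\eta\le\varepsilon\le N^{-c_1}$, then for some $\boldsymbol h\in\mathcal N$,*
$$\tilde{\boldsymbol x}=\hat{\boldsymbol x}+\boldsymbol Wz+\boldsymbol h+O^*(\varepsilon),\qquad 0\le N^2(\alpha_2-\tilde q_{s_i})=c_i-\langle a_i,z\rangle+O^*(\varepsilon). \tag{4.4}$$
*Moreover, $\mu_i\ge0$, and*
$$\pi(\boldsymbol x)=Gz+O^*(\varepsilon),\qquad \pi(T\boldsymbol x)-\pi(\boldsymbol x)=-\lambda\sum_i\mu_ia_i. \tag{4.5}$$

*Proof.* Let $z^\circ$ satisfy (4.1), and put $\boldsymbol x^\circ=\hat{\boldsymbol x}+\boldsymbol Wz^\circ$. This point satisfies all bounds of $\boldsymbol B$ except at the drive site, where it exceeds $\alpha_2$ by at most $2N^{-2}\eta$. Its $x$- and $p$-entries have a constant margin.

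Put $R=\|\tilde x-\hat x\|$ and $Y=\|\nu_x\|+\|\nu_p\|$. Multiplying $\boldsymbol e=\boldsymbol\nu+\boldsymbol A(\tilde{\boldsymbol x}-\boldsymbol x^\circ)$ by $\tilde{\boldsymbol x}-\boldsymbol x^\circ$ gives, for a constant $c>0$,
$$R^2+cY\le2F+O^*(\operatorname{res}(\boldsymbol x)). \tag{4.6}$$
The second and third components of $\boldsymbol e$ satisfy $L_1e_p+e_q=L_1\nu_p+\nu_q-\mathcal D_2(\tilde x-\hat x)$. Hence $\|\boldsymbol\nu\|=O(R+Y+\varepsilon^2)$. Since $F\le\eta\|\boldsymbol\nu\|$, (4.6) yields $R=O^*(\varepsilon)$ and $Y=O^*(\varepsilon^2)$. Therefore
$$\|\boldsymbol A(\tilde{\boldsymbol x}-\hat{\boldsymbol x})\|=\|\boldsymbol e-\boldsymbol\nu\|\le O(R)+O^*(\varepsilon^2)=O^*(\varepsilon). \tag{4.7}$$
Lemma 3.2 and (3.3) give (4.4) and the first part of (4.5).

For large $c_1$, (4.4) implies $\|z\|_\infty\le4$. Thus the only bounds that $\tilde{\boldsymbol x}$ can attain on the support of $\operatorname{ran}\boldsymbol W$ are the upper bounds at marked sites. Applying $\boldsymbol W^*$ to (2.1) finishes the proof. □

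A state is *slow* if $\operatorname{res}(\boldsymbol x)\le\sqrt\kappa\,\eta^2$. The orbit of a slow state consists of slow states.

**Lemma 4.4.** *A slow state satisfies $\eta^2=O^*(F)$ and the conclusions of Lemma 4.2. In particular, $\pi_0(T\boldsymbol x)-\pi_0(\boldsymbol x)$ is at least $\lambda\kappa F/2$ if $z_0\le2.9$, and at most $2\lambda\kappa F$ if $z_0\ge-2.9$.*

*Proof.* Apply Lemma 4.3 with $\varepsilon=\eta$. The reading violates the drive by at least $\eta/2$, whereas $\tilde{\boldsymbol x}\in\boldsymbol B$. Lemma 3.2 therefore gives $\eta=O^*(\|\boldsymbol A(\tilde{\boldsymbol x}-\hat{\boldsymbol x})\|)$. By (4.7), $\eta=O^*(R)$, and by (4.6), $\eta^2=O^*(F)$. Now (4.5) shows that $\Gamma=O^*(\sqrt\kappa\,\eta^2)=o(F)$, so Lemma 4.2 applies. □

**Lemma 4.5.** *If a slow orbit starts with clock at most $0.9$, then the reading of its limit satisfies $z_m/w_m=v+o(1)$.*

*Proof.* Put $t=\pi_0/G_{00}$. By (4.5), $t=z_0+O^*(\kappa^m)$. Its steps are $O^*(\eta^2)$. By Lemma 4.4, $t$ increases until it exceeds $2.8$, and it stays above $2.7$ afterwards. Thus the orbit passes through the slots in order, and visits the plateau of each pulse.

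Let $k=m'+1+j$ and $\rho_j=z_k/w_k$. By (4.1) and (4.3), $\rho_j=O(r)$. The expression $N^4\langle z,Gz'\rangle$ is a bilinear form in $\phi[z]$ and $\phi[z']$, with bounded coefficients, that couples only pixels at distance at most $8$. Let $e_k$ be the $k$-th coordinate vector. Within this distance of the support of $\phi[e_k]$, the image $\phi[z-z_ke_k]$ vanishes except at $O(1)$ pixels of the two adjacent modules, where it is $O(rw_k)$. The long input wire gives $r^3=O(N^4G_{kk})$. Hence
$$\pi_k=G_{kk}w_k\big(\rho_j+O(r^{-2})\big).$$
It follows that
$$\hat\rho_j:=\frac1{G_{kk}w_k}\sum_{i=k}^m(-\kappa)^{i-k}\pi_i=\rho_j+O(r^{-2}).$$

The vector $\sum_{i\ge k}(-\kappa)^{i-k}e_i$ is orthogonal to all rows of (4.1)–(4.2) except the two bounds on $z_k$. By (4.5), only their multipliers change $\hat\rho_j$. Put $\hat\rho_{-1}=0$ and $S_j=\hat\rho_j+\hat\rho_{j-1}-f_j(t)$. Since $f_j$ is $O(2^h)$-Lipschitz, there is $\epsilon=O(r^{-2})$ such that, along the whole orbit:

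- $|S_j|\le3+\epsilon$, and $\hat\rho_j$ changes by at most $\epsilon$ per step;
- $\hat\rho_j$ increases only when $S_j\le-3+\epsilon$, and decreases only when $S_j\ge3-\epsilon$.

We show by induction over the slots that each initialized $\hat\rho_j$ is within $2(j+1)\epsilon$ of its value in the program. Consider a slot addressing register $j$. For $i<j$, we have $f_i=0$ and $S_i\in[-o(1),2+o(1)]$, so these registers do not move. Let $a=\hat\rho_{j-1}$, and let $\rho$ be the old value of $\hat\rho_j$. If register $j$ is initialized, the rules above put its new value in
$$\begin{aligned}
&[\max\{\rho,1-a-\epsilon\},\ \max\{\rho,1-a+2\epsilon\}]&&\text{after }\mathrm{UP}_j,\\
&[\min\{\rho,-a-2\epsilon\},\ \min\{\rho,-a+\epsilon\}]&&\text{after }\mathrm{DOWN}_j.
\end{aligned}$$
The new error is at most the larger of the old error and $2j\epsilon+2\epsilon$, as required. During the slot, $\hat\rho_j\in[-o(1),1+o(1)]$, so initialized registers above $j$ do not move either.

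At initialization, $\mathrm{UP}_j$ leaves $\hat\rho_j\ge1-a-\epsilon$, whatever its old value. Then $\mathrm{DOWN}_j$ brings it within $2\epsilon$ of $-a$. No initialized register moves in an empty slot or after the last slot. Hence finally $\hat\rho_r=v+O(1/r)$. □

**Lemma 4.6.** *Increase $c_1$ if necessary. If $\operatorname{res}(\boldsymbol x)\le\varepsilon^2$ and $\sqrt\eta\le\varepsilon\le N^{-c_1}$, then there is a slow state within $O^*(\varepsilon+\operatorname{gap}(z))$ of $\boldsymbol x$. Moreover, $\operatorname{gap}(z)=O^*(\varepsilon+\kappa^m)$.*

*Proof.* The last claim follows from (4.1) and (4.4). Let $t$ be the point of $[-3+\varepsilon,3-\varepsilon]$ nearest to $z_0$. Minimize $\frac12\|\mathcal D_2^*d\|^2$ subject to
$$Z_0d=t,\qquad\sigma_sd_s\le0\ \text{ at pinned sites},\qquad d_{s_i}\le N^{-2}c_i\ \text{ for the unit bounds and the drive}.$$
Without the drive, the minimum is zero and is attained in $\operatorname{ran}W$. Lowering one entry by $O(\eta)$ restores the drive. Thus a minimizer $d$ exists, and $\xi=\mathcal D_2^*d$ has norm $O(\eta)$. The optimality condition is
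$$\mathcal D_2\xi+\nu=\zeta Z_0^*, \tag{4.8}$$
where $\nu$ is normal to the active inequality constraints and $\zeta\in\mathbb R$.

The vector $\boldsymbol d=(-\xi,L_1^*d,d,-L\xi)$ satisfies $\boldsymbol A\boldsymbol d=(0,0,\mathcal D_2\xi,0)$. Lemma 3.2 gives $\boldsymbol d=\boldsymbol Wz'+\boldsymbol h'+O^*(\eta)$. We may change $\boldsymbol h'$ and the register coordinates of $z'$ without changing $\boldsymbol A\boldsymbol d$ or any constrained entry. Successively replace each register $z'_k$ by the point nearest to $z_k$ that satisfies its two bounds with slack $\sqrt\eta$. Replace $\boldsymbol h'$ by $(1-N^c\varepsilon)\boldsymbol h$, where $\boldsymbol h$ is from (4.4) and $c$ is a large constant.

Then $\boldsymbol x'=\hat{\boldsymbol x}+\boldsymbol d$ lies in $\boldsymbol B$. Indeed, on the support of $\mathcal N$, the point $\hat{\boldsymbol x}+\boldsymbol h$ violates the bounds by $O^*(\varepsilon)$, while $\hat{\boldsymbol x}$ has a constant margin. The inequalities omitted from the minimization have slack at least $\sqrt\eta/2$ at $z'$. All other bounds were imposed or have a constant margin.

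Define $\mu_i$ and $F$ from $\nu$ as before. By (4.8), $F=O(\eta^2)$. If $F=0$, then $d$ also minimizes without the drive, so $\xi=0$. Lemma 3.2 with zero error would then show that $z'$ satisfies the drive, which is impossible. Hence $F>0$.

Appl$ying $W^*$ to (4.8) gives $\Gamma=\zeta e_0$. Lemma 4.2 yields $\operatorname{gap}(z')=O^*(\eta)$ and $|\zeta|\le2\kappa F$. By Lemma 2.1(iii), $\operatorname{res}(\boldsymbol x')=O^*(\kappa\eta^2)$, so $\boldsymbol x'$ is slow. Finally, (4.3) and the coefficient bounds for $g_k$ give $z'-z=O^*(\varepsilon+\operatorname{gap}(z))$. Together with (4.4), this proves the distance estimate. □

**4.3. Main theorem.**

**Theorem 4.1.** *Fix either model in (1.1), either starting rule, rational $\alpha_1,\alpha_2>0$, and positive rational $\tau,\theta_1,\theta_2,\gamma,\lambda$ satisfying (2.2). Then:*

(i) *The promise Problem 1.1 is PSPACE-complete under polynomial-time many-one reductions.*

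(ii) *There are $c>0$ and images $b\in C$ with arbitrarily large $N$ such that $\boldsymbol x_n$ is at distance at least $N^{-3}$ from the set of primal-dual solutions for all $n\le2^{N^c}$.*

*Proof.* *Step 1: choice of the image.* Let $\varepsilon_0=N^{-c_2}$, with $c_2$ a large constant. By Lemma 2.1, there is $n_0=N^{O(1)}$ such that $\operatorname{res}(\boldsymbol x_{n_0})\le\varepsilon_0^2$ for both $b^+$ and $b^-$. Simulate $n_0$ steps for $b^+$ and compute the clock within $0.01$. Output $b^+$ if the result is nonpositive, and $b^-$ otherwise. This takes polynomial time.

We have $\|b^+-b^-\|=O(\sqrt\eta)$, and $T$ is nonexpansive in the state and $O(1)$-Lipschitz in $b$. The two clocks at time $n_0$ therefore differ by $O^*(\sqrt\eta)$. By symmetry, we may assume that $b=b^+$ and that its clock at time $n_0$ is at most $0.1$.

Lemma 4.6 gives a slow state within $O^*(\varepsilon_0)$ of $\boldsymbol x_{n_0}$. The $\boldsymbol V$-distance of the orbit from this fixed state grows by at most $2\eta^2$ per step. Hence, for large $c_2$, the clock at time $n_1=1/\eta$ is at most $0.2$.

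*Step 2: a first slow orbit.* For $n\ge n_1$, we have $\operatorname{res}(\boldsymbol x_n)=O^*(\sqrt\eta)\le\varepsilon_1^2$, where $\varepsilon_1=\kappa^{3m}$. Lemma 4.6 and nonexpansiveness give a slow orbit $(\boldsymbol x'_n)_{n\ge n_1}$ with
$$\|\boldsymbol x_n-\boldsymbol x'_n\|=O^*(\kappa^m).$$
This error exceeds the scale $w_m=\kappa^{2m}$ of the answer, so we improve it.

*Step 3: a closer slow orbit.* Let $F'_n$ be the value of $F$ at $\boldsymbol x'_n$. Let $\mathcal I$ be the set of times at which the clock of $\boldsymbol x'_n$ lies in $[0.4,0.8]$. This clock crosses the interval, so Lemma 4.4 gives
$$2\lambda\kappa\sum_{n\in\mathcal I}F'_n\ge0.3\,G_{00}. \tag{4.9}$$
Every coordinate contributes nonnegatively to $\langle\boldsymbol\nu_n,\tilde{\boldsymbol x}_n-\tilde{\boldsymbol x}'_n\rangle$ and to $\langle\boldsymbol\nu'_n,\tilde{\boldsymbol x}'_n-\tilde{\boldsymbol x}_n\rangle$. Retain only the lower bounds of the units in the second product. If $z^n$ is the reading of $\boldsymbol x_n$, Lemma 4.2(i) and (4.4) give
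$$\langle\boldsymbol\nu_n-\boldsymbol\nu'_n,\tilde{\boldsymbol x}_n-\tilde{\boldsymbol x}'_n\rangle\ge\tfrac12F'_n\big(\operatorname{gap}(z^n)-O^*(\varepsilon_1)\big).$$
By (2.3), the left sides sum to $O^*(\kappa^{2m})$ over $n\ge n_1$. In view of (4.9), some $n_2\in\mathcal I$ has $\operatorname{gap}(z^{n_2})=O^*(\kappa^{2m+1})$.

Lemma 4.6 now gives a slow orbit that starts with clock at most $0.9$ and stays within $O^*(\kappa w_m)$ of $(\boldsymbol x_n)_{n\ge n_2}$. By Lemma 4.5, at the site $s$ defining $Z_m$,
$$\bar q_s=\alpha_2-\delta+N^{-2}w_m\,(v+o(1)).$$
Replacing the last factor by $1/4$ and $3/4$ gives thresholds $a,a'$. This proves PSPACE-hardness.

*Step 4: membership in PSPACE.* We use two standard facts [26, Chapter 10]. The finite optimal value of a rational linear program has polynomial bit size. The distance from a point to a nonempty rational polyhedron is at most $2^{\rm poly}$ times its largest constraint violation. Here poly denotes a polynomial in the input length.

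The graph of $\partial\iota_{\boldsymbol B}+\boldsymbol A-\boldsymbol b$ is a union of polyhedra in $(\boldsymbol x,\boldsymbol e)$, one for each face of $\boldsymbol B$, each with a description of polynomial size. On a polyhedron containing no point with $\boldsymbol e=0$, the first fact gives $\|\boldsymbol e\|\ge2^{-\rm poly}$. On any other, the second fact bounds the distance from $\boldsymbol x$ to the solution set by $2^{\rm poly}\|\boldsymbol e\|$.

By nonexpansiveness, the $\boldsymbol V$-distance from $\boldsymbol x_n$ to its limit is at most twice its $\boldsymbol V$-distance to the solution set. Lemma 2.1 thus shows that $2^{\rm poly}$ steps determine $\bar q_s$ within $(a'-a)/4$. Rounding errors accumulate at most linearly, so these steps can be performed with polynomially many bits per entry. This proves (i).

*Step 5: the iteration bound.* A solution is a slow fixed point, so its clock exceeds $2.9$ by Lemma 4.4. The clock at time $n_1=2^{30m^2}$ is at most $0.2$. Hence $\boldsymbol x_{n_1}$ is at distance at least $2N^{-2}$ from every solution. Since the $\boldsymbol V$-distance to the solution set is nonincreasing and $N=m^{O(1)}$, (ii) follows. □

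**Remark 4.1.** Steps 3 and 4 also show that, unless P = PSPACE, the iterate $\boldsymbol x_n$ cannot be computed in time polynomial in the size of $b$, in $\log n$, and in the requested number of bits.

**4.4. Applications to other algorithms.** Reversing the signs of the off-diagonal blocks of $\boldsymbol V$ in the row and column of $y$ gives the Condat–Vũ algorithm [3, 4] with primal variable $(x,y)$. If, in addition, $\boldsymbol P\boldsymbol x$ is replaced by $\boldsymbol P\tilde{\boldsymbol x}$ in (2.1), we obtain the Chambolle–Pock algorithm [2]. With this replacement and $\boldsymbol V=I/\tau$, we obtain the proximal point algorithm for the primal-dual inclusion.

**Corollary 4.1.** *Theorem 4.1 holds for these three algorithms applied to (1.1), with constant rational parameters. For Condat–Vũ we assume (2.2). For the other two, it suffices that $\boldsymbol V$ be positive definite uniformly in $N$ and that $0<\lambda<2$.*

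*Proof.* Lemma 2.1 remains valid. When the data term is implicit, $c=\lambda(2-\lambda)$ and $\boldsymbol e=\boldsymbol V(\boldsymbol x-\tilde{\boldsymbol x})$. In all three cases, $\boldsymbol V$ acts on $\operatorname{ran}\boldsymbol W$ by multiplying $p$ and $q$ by positive constants, and $T$ is $O(1)$-Lipschitz in $b$. A step can be computed in time polynomial in the input size and the requested number of bits. For the proximal point step, use projected forward iterations on its strongly monotone subproblem, whose condition number is $O(1)$. The proof of Theorem 4.1 uses no other property of the algorithm. □

## 5. Conclusions

We determined the complexity of the dual solution selected by primal-dual splitting on the anisotropic $\ell_2$-IC and $\ell_2$-MIC models. For fixed rational parameters satisfying (2.2), and from the zero initialization, computing it to high precision is PSPACE-complete, whereas finding some solution takes polynomial time. Thus a convergent nonexpansive iteration with fixed finite difference stencils can evaluate quantified Boolean formulas. We have not determined the complexity of the limit at inverse polynomial accuracy, or that of the selected decomposition $\bar y$.
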